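# Interaction Beats Hypercontractivity: Two-Way Agreement Distillation from Weakly Correlated Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob observe arbitrarily many pairs of uniform bits with correlation $\rho$, and must agree on a uniform $k$-bit key with probability $2^{-\gamma k}$. When Alice's observation determines the key, hypercontractivity gives the optimal communication rate $C_{\rm HC}$. We study the problem without this restriction. We prove a monotonicity property of rectangle probabilities as the correlation varies, which contains the hypercontractive and reverse hypercontractive rectangle bounds. For all $\rho,\gamma\in(0,1)$, it implies that every two-way protocol has rate at least $C_{\rm HC}-\Delta$, where $\Delta=\gamma-[\sqrt\gamma-\rho]_+^2$. We then show that the hypercontractive converse itself fails for two-way protocols. Three messages beat it by order $\gamma$ for each fixed $\rho\le1/3$ and all small $\gamma$. They beat it by $(1-o(1))\Delta$ when $\rho$ and $\gamma$ tend to zero at any relative speed, which determines the value of interaction in that limit.

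## I. Introduction

Hypercontractivity [2], [3] bounds the probability that two correlated strings fall in a given rectangle. It is the standard tool for converses in agreement distillation, where two parties use correlated samples and limited communication to produce a common random key. For uniform bits with correlation $\rho$, Bogdanov and Mossel [4] found the best agreement exponent without communication. Guruswami and Radhakrishnan [5] showed that agreement on $k$ bits with probability $2^{-\gamma k}$ costs $(C_{\rm HC}+o(1))k$ bits, where
$$C_{\rm HC}(\rho,\gamma):=\Big[1-\big(\rho+\sqrt{(1-\rho^2)\gamma}\,\big)^2\Big]_+ .$$
Hommura Moore and Esposito [1] recently sharpened the one-way converse at finite lengths, using rectangle bounds obtained from Rényi contraction.

These converses assume that the key is a function of Alice's observation alone. Less is known when it may also depend on what Bob says. Canonne, Guruswami, Meka and Sudan [6] proved a linear lower bound by a reduction to the case of no communication, with a smaller leading constant. Liu, Cuff and Verdú [7] showed that interaction does not improve the rate $1-\rho^2$ when the agreement probability tends to one; see also [8]. Interaction is known to help for specially constructed sources [9], [10], but for symmetric bits these results suggest that $C_{\rm HC}$ is the answer for all protocols.

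We show that it is not. Let $C(\rho,\gamma)$ be the optimal two-way rate, and put
$$\Delta(\rho,\gamma):=\gamma-[\sqrt\gamma-\rho]_+^2=\begin{cases}\gamma,&\gamma\le\rho^2,\\ 2\rho\sqrt\gamma-\rho^2,&\gamma\ge\rho^2.\end{cases}$$
We prove that $C_{\rm HC}-C\le(1-\rho^2)\Delta$ for all $\rho,\gamma\in(0,1)$ (Theorem IV.1), and that
$$C_{\rm HC}-C=(1+o(1))\,\Delta\qquad\text{as }(\rho,\gamma)\to(0,0)$$
(Theorem V.8). For instance, independent inputs require rate $1-\gamma$. When $\rho^2\ll\gamma\ll1$, correlation lowers the one-way rate by about $2\rho\sqrt\gamma$ and the two-way rate by about $4\rho\sqrt\gamma$. For each fixed $\rho\le1/3$, the gap has exact order $\gamma$ as $\gamma\to0$ (Theorem V.7). We do not determine $C$ exactly at fixed $\rho$, and we leave open whether interaction helps when $\rho>1/3$.

As in [1], the converse comes from a rectangle bound that improves on hypercontractivity. Ours compares the probabilities of one rectangle under three correlations.

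In the matching protocol, Bob guesses Alice's string, edits his observation to cancel or reverse its correlation with the guess, and sends her the result. If the guess was wrong, the original correlation survives and Alice detects it. His reply therefore serves both as a test and as fresh key material. In runs that fail the test, the parties output private randomness. This lowers the probability of each remaining key and makes room for a longer one.

## II. Preliminaries

We write $\log=\log_2$ and $[x]_+=\max\{x,0\}$. Information quantities are in nats, except in §IV.

### A. Correlated bits

Let $\mu$ be the uniform law on $\{\pm1\}^n$. For $r\in(-1,1)$, define
$$P_r(x,y):=4^{-n}\prod_{i=1}^n(1+rx_iy_i),\qquad \langle f,g\rangle_r:=\mathbb E_{P_r}[f(X)g(Y)].$$
The divergence of a sign with mean $t$ from a uniform sign is
$$\phi(t):=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)} .$$

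### B. Types

Given a law $Q$ on finite alphabets, fix $d$-types that have the same support as $Q$ and converge to it. Write $\mathcal T_U$ and $\mathcal T_{U|A}(a)$ for the corresponding type classes and conditional type classes, and $N_U$ and $N_{U|A}$ for their sizes. The set $\mathcal T_{U|A}(a)$ is empty if $a\notin\mathcal T_A$. The symbol $\doteq$ means equality up to a factor $e^{o(d)}$. We use the standard estimates [11, Ch. 2]
$$N_{U|A}\doteq e^{dH(U|A)},\qquad P^{\otimes d}\big(\mathcal T_{AB|U}(u)\big)\doteq e^{-dD(Q_{AB|U}\|P|Q_U)},$$
where $P$ has full support.

## III. Rectangles under varying correlation

We begin with an entropy inequality.

**Lemma III.1.** *Let $r\in(-1,1)$, and let $Q(x,y)\propto f(x)g(y)P_r(x,y)$ be a probability law with $f,g\ge0$. Then*
$$D(Q_X\|\mu)+D(Q_Y\|\mu)\le(1+r^2)D(Q\|P_r)+r\sum_{i=1}^n\big(\mathbb E_Q[X_iY_i]-r\big).\tag{1}$$

*Proof.* First let $n=1$. We may take $f=1+ax$ and $g=1+by$ with $a,b\in[-1,1]$. Put $t=rab$. The normalizing constant is $1+t$, and
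$$Q_X(x)=\frac{(1+ax)(1+rbx)}{2(1+t)},\qquad r\big(\mathbb E_Q[XY]-r\big)=\frac{(1-r^2)t}{1+t}.$$
Define
$$\Phi(u):=\sum_{j\ge1}\Big(\frac1{2j(2j-1)}-\frac{t}{2j(2j+1)}\Big)u^{2j}.$$
The coefficients are positive, so $\Phi\ge0$ and $\Phi(ru)\le r^2\Phi(u)$. The power series of $(1+u)\ln(1+u)$ gives $(1+t)\ln(1+t)=t+\Phi(t)$. It also gives, whenever $uv=t$ and $|u|\le1$,
$$\mathbb E_\mu\big[(1+uX)(1+vX)\ln(1+uX)\big]=t+\Phi(u).$$
Consequently,
$$\begin{aligned}
(1+t)D(Q\|P_r)&=t+\Phi(a)+\Phi(b)-\Phi(t),\\
(1+t)D(Q_X\|\mu)&=t+\Phi(a)+\Phi(rb)-\Phi(t),\\
(1+t)D(Q_Y\|\mu)&=t+\Phi(ra)+\Phi(b)-\Phi(t).
\end{aligned}$$
After multiplication by $1+t$, the right side of (1) exceeds the left side by
$$[r^2\Phi(a)-\Phi(ra)]+[r^2\Phi(b)-\Phi(rb)]+(1-r^2)\Phi(t)\ge0 .$$

For general $n$, the left side of (1) minus the right side is
$$r^2\big[H(X|Y)+H(Y|X)\big]-(1-r^2)I(X;Y)+\sum_i\mathbb E_Q\,\chi(X_i,Y_i),\tag{2}$$
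where the function $\chi$ depends only on $r$. Let $W_i=(X_{<i},Y_{>i})$. The chain rule yields
$$H(X|Y)\le\sum_iH(X_i|Y_i,W_i),\qquad H(Y|X)\le\sum_iH(Y_i|X_i,W_i),$$
$$I(X;Y)=\sum_{i,l}I(X_i;Y_l|X_{<i},Y_{>l})\ge\sum_iI(X_i;Y_i|W_i).$$
Thus (2) is at most the sum over $i$ of the averaged one-letter expressions for the conditional laws $Q_{X_iY_i|W_i}$. In computing such a law, the sums over $x_{>i}$ and over $y_{<i}$ separate. Each law is therefore proportional to $F(x_i)G(y_i)(1+rx_iy_i)$ for some $F,G\ge0$, and the case $n=1$ applies. ∎

The variables $W_i$ go back to Kaspi [12]. Averaging (1) over the transcripts of a protocol cancels its last term, and gives the symmetric strong data-processing inequality of [7], [13]. The idea of an affine correction in $\mathbb E[XY]$ appears in [7, App. F]. We apply (1) to a single rectangle, where this correction becomes a derivative.

**Theorem III.2.** *Let $f,g:\{\pm1\}^n\to[0,1]$, neither identically zero, and put $\Lambda(r):=\ln\langle f,g\rangle_r$. Then*
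$$G(r):=\frac{(1-r^2)\Lambda(r)-\Lambda(0)}{r},\qquad G(0):=\Lambda'(0),$$
*is non-decreasing on $(-1,1)$.*

*Proof.* Let $Q\propto fgP_r$. Direct computation gives
$$D(Q\|P_r)=\mathbb E_Q\ln(fg)-\Lambda(r),\qquad (1-r^2)\Lambda'(r)=\sum_i\big(\mathbb E_Q[X_iY_i]-r\big).$$
The Gibbs variational inequality, applied to each marginal, gives
$$D(Q_X\|\mu)+D(Q_Y\|\mu)\ge\mathbb E_Q\ln(fg)-\Lambda(0).$$
Substituting in (1) and using $fg\le1$, we obtain
$$r^2G'(r)=r(1-r^2)\Lambda'(r)-(1+r^2)\Lambda(r)+\Lambda(0)\ge-r^2\,\mathbb E_Q\ln(fg)\ge0 .$$
Since $G$ is continuous at $0$, the claim follows. ∎

The comparisons $G(-u)\le G(\rho)\le G(r)$ give the two bounds we need.

**Corollary III.3.** *For $0<\rho<r<1$ and $0<u<1$,*
$$(1-\rho^2)\Lambda(\rho)\le\Big(1-\frac\rho r\Big)\Lambda(0)+\frac\rho r(1-r^2)\Lambda(r),\tag{3}$$
$$(1-\rho^2)\Lambda(\rho)\ge\Big(1+\frac\rho u\Big)\Lambda(0)-\frac\rho u(1-u^2)\Lambda(-u).\tag{4}$$

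**Remark III.4 (Comparison with hypercontractivity).** Insert the trivial estimate $\langle f,g\rangle_r\le\mathbb Ef$ in (3). The result is
$$\langle f,g\rangle_\rho\le(\mathbb Ef)^{1/p}(\mathbb Eg)^{1/q},\qquad p=\frac{1-\rho^2}{1-\rho r},\quad q=\frac{1-\rho^2}{1-\rho/r}.$$
Here $(p-1)(q-1)=\rho^2$, so this is the hypercontractive rectangle bound. In the same way, (4) contains the reverse hypercontractive rectangle bound of [14]. The advantage of keeping $\langle f,g\rangle_r$ is that its sum over disjoint rectangles is at most one. Comparisons of one rectangle under several correlations were used earlier by Chakrabarti and Regev [15] for the Gap-Hamming problem.

## IV. Two-way agreement distillation

### A. Setting

Fix $\rho,\gamma\in(0,1)$. Alice observes $X$ and Bob observes $Y$, where $(X,Y)\sim P_\rho$ and $n$ is arbitrary. They have independent private randomness and no public randomness. They exchange at most $m$ bits in total, in any number of rounds, producing a transcript $\Pi$. Each then computes a key from $\Pi$ and from his or her own observation and randomness. We require
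$$\max_z\Pr[Z_A=z]\le2^{-k},\qquad \Pr[Z_A=Z_B]\ge2^{-\gamma k}.\tag{5}$$
Let $C(\rho,\gamma)$ be the infimum of $\limsup m/k$ over sequences of protocols with $k\to\infty$ that satisfy (5) with $\gamma+o(1)$ in place of $\gamma$.

The converse uses only (5). In all our protocols, both keys are exactly uniform on $\{0,1\}^k$. The results therefore hold under either convention.

### B. Communication converse

**Theorem IV.1.** *Every protocol satisfying (5) has*
$$\frac mk\ge C_{\rm HC}(\rho,\gamma)-(1-\rho^2)\,\Delta(\rho,\gamma).$$

*Proof.* Run the same protocol on inputs with law $P_r$, and define
$$p_r(\pi,z):=\Pr[\Pi=\pi,\ Z_A=Z_B=z],\qquad q_r(\pi,z):=\Pr[\Pi=\pi,\ Z_A=z].$$
By the rectangle property, each has the form $\langle f,g\rangle_r$, with $[0,1]$-valued $f,g$ that do not depend on $r$.

Let $2^{-s}$ be the agreement probability under $P_\rho$, so that $s\le\gamma k$. Let $\sigma:=2^sp_\rho$, a probability law on pairs $(\pi,z)$, and let $\nu$ be its entropy in bits. For a non-negative array $w$, write $\mathcal L(w):=\mathbb E_\sigma[-\log w]$. Gibbs' inequality says that $\mathcal L(w)\ge\nu-\log\sum w$. Together with $p_\rho\le q_\rho\le2^{-k}$, this gives, for every $r$,
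$$\mathcal L(p_r)\ge\nu,\qquad\mathcal L(q_r)\ge\nu,\qquad \nu+s=\mathcal L(p_\rho)\ge\mathcal L(q_\rho)\ge k.\tag{6}$$

Put $L:=\mathcal L(q_0)$. We first show that
$$L\ge(1-\Delta)k.\tag{7}$$
By (6), $L\ge\nu\ge(1-\gamma)k$, which settles the case $\gamma\le\rho^2$. Otherwise let $u=\sqrt\gamma-\rho$. Apply (4) to each $q_r(\pi,z)$, average over $\sigma$, and use (6):
$$(1-\rho^2)k\le\Big(1+\frac\rho u\Big)L-\frac\rho u(1-u^2)(1-\gamma)k .$$
Hence $L/k\ge1-\rho u-\rho\gamma/(u+\rho)=1-\Delta$.

Under $P_0$, the keys are conditionally independent given $\Pi$. Thus $p_0/q_0=\Pr[Z_B=z\mid\Pi=\pi]$, and this array has total mass at most $2^m$. It follows that $\mathcal L(p_0)\ge L+\nu-m$. Apply (3) to each $p_r(\pi,z)$ and average over $\sigma$. For $\rho<r<1$,
$$(1-\rho^2)(\nu+s)\ge\Big(1-\frac\rho r\Big)(L+\nu-m)+\frac\rho r(1-r^2)\nu .$$
Rearranging and using $\nu\le L$, we get
$$m\ge L-\rho r\nu-\frac{r(1-\rho^2)}{r-\rho}s\ \ge\ (1-\rho r)L-\frac{r(1-\rho^2)}{r-\rho}\gamma k.\tag{8}$$
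Take $r=\rho+\sqrt{(1-\rho^2)\gamma}$. If $r\ge1$, then $C_{\rm HC}=0$ and there is nothing to prove. Otherwise (7) and (8) give
$$m/k\ge1-r^2-(1-\rho r)\Delta\ge C_{\rm HC}-(1-\rho^2)\Delta.\qquad∎$$

**Remark IV.2.** If $Z_A$ is a function of $X$, its law does not depend on the correlation. Then $L\ge k$, and (8) gives the converse of [5]. To beat $C_{\rm HC}$, a protocol must therefore produce a key whose min-entropy is *larger* on correlated inputs than on independent ones.

## V. Protocols beyond the hypercontractive bound

### A. A coding theorem

Call a triple $(K,R,\delta)$ with $K>0$ *attainable* if, as $d\to\infty$, there are three-message protocols with the following properties:

- both keys are exactly uniform strings of length $(K+o(1))d$;
- the communication is at most $(R+o(1))d$;
- the agreement probability is at least $2^{-(\delta+o(1))d}$.

In that case $C(\rho,\delta/K)\le R/K$. Attainability is preserved by limits and by positive scaling, so the unit of information does not matter. It is also preserved by *padding*, $(K,R,\delta)\mapsto(K+x,R,\delta+x)$ for $x\ge0$, in which each party appends private random bits to its key.

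The next lemma reduces exact uniformity to an upper bound on key probabilities.

**Lemma V.1.** *Suppose each party holds either a provisional key from a finite set or the symbol $\bot$. Suppose also that $\Pr[Z_A=z]+\Pr[Z_B=z]\le2^{-k-1}$ for every $z\ne\bot$. Without further communication, the parties can produce exactly uniform $k$-bit keys that agree with probability at least $\frac1{16}\Pr[Z_A=Z_B\ne\bot]$.*

*Proof.* Each party independently replaces its key by $\bot$ with probability $3/4$. The weights $\Pr[Z_A=z]+\Pr[Z_B=z]$ of the keys $z\neq\bot$ now sum to at most $1/2$. Assign these keys one at a time to the $k$-bit string with the smallest current load. That load is at most $2^{-k-1}$, so no load ever exceeds $2^{-k}$. A party holding a key outputs the assigned string. A party holding $\bot$ samples from the law that makes its overall output uniform. ∎

A *design* has two ingredients.

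1. **A preprocessing of finitely many samples.** Alice computes $(T,A)$, and Bob computes $B$ from his samples and $T$. The label $T$ is uniform on $M$ values and independent of $(A,B)$. The law $P$ of $(A,B)$ has full support on a product of finite alphabets.
2. **An auxiliary law** $Q_{ABUV}$ on finite alphabets, with $Q_A=P_A$, $Q_B=P_B$ and $I(U;A)\ge I(U;B)$.

Set
$$J(u,v):=\sum_{a,b}\frac{P(a,b)}{P_A(a)P_B(b)}\,Q_{A|U}(a|u)\,Q_{B|V}(b|v).$$
The *profile* of the design is the vector $(h,\ell,\delta,\tau,\beta)$, computed under $Q$:
$$h=\ln M+I(U;A)+H(V),\qquad \ell=I(U;B),\qquad \delta=D(Q_{AB|U}\|P|Q_U)-I(U;A),$$
$$\tau=I(U;V),\qquad\beta=-\mathbb E_Q\ln J(U,V).$$
Profiles add under products of designs.

**Theorem V.2.** *For every vector in the closed convex cone generated by the profiles, the triple*
$$\big(h+\min\{\delta-\tau,\ \beta\},\ \ h-\ell,\ \ \delta\big)$$
*is attainable, provided its first entry is positive.*

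The two terms in the minimum come from correct and incorrect decoding, as in the binning test of Shimokawa, Han and Amari [16].

*Proof.* By taking products, scaling and passing to limits, it suffices to treat one design. Use $d$ independent copies of it. Alice includes the $d$ labels in her first message, and both parties append them to their provisional keys. This adds $\ln M$ to $K$ and to $R$, so we may assume $M=1$. Let $(a,b)\sim P^{\otimes d}$ be the preprocessed strings.

*The protocol.* Make each $u\in\mathcal T_U$ a codeword independently with probability $\epsilon=1/(4N_{U|A})$. Put each codeword independently into one of $F=\lceil N_{U|B}/N_{U|A}\rceil$ bins, chosen uniformly.

1. If $\mathcal T_{U|A}(a)$ contains exactly one codeword $u$, Alice sends its bin.
2. If $\mathcal T_{U|B}(b)$ contains exactly one codeword $\hat u$ in that bin, Bob draws $v$ uniformly from $\mathcal T_{V|UB}(\hat u,b)$ and sends it.
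3. Alice sends one bit, accepting if $(u,v)\in\mathcal T_{UV}$.

On acceptance, the provisional keys are $(u,v)$ and $(\hat u,v)$. Any failure is announced, and both keys become $\bot$. The communication is $\ln F+\ln N_V+O(1)=d(h-\ell)+o(d)$ nats.

*Agreement.* Fix $z=(u,v)\in\mathcal T_{UV}$, and condition on $u$ being a codeword. Given the codebook, let $p(z)$ be the probability that both parties obtain $z$. Let $q_A(z)$ and $q_B(z)$ be the probabilities that Alice and Bob, respectively, obtain it. Put
$$\omega:=P^{\otimes d}\big(\mathcal T_{A|U}(u)\times\mathcal T_{B|U}(u)\big),\qquad \bar p:=\frac{P^{\otimes d}\big(\mathcal T_{A|U}(u)\times\mathcal T_{B|UV}(u,v)\big)}{N_{V|UB}}.$$
By permutation symmetry, neither depends on $z$. Summing over $v$ shows that $\bar p=\omega/N_{V|U}$.

Clearly $p(z)\le\bar p$. For fixed $(a,b)$, a competing codeword occurs in Step 1 or 2 with probability at most $\epsilon N_{U|A}+\epsilon N_{U|B}/F\le1/2$. Hence $\mathbb Ep(z)\ge\bar p/2$, where the expectation is over the codebook.

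*Key probabilities.* Runs with $\hat u=u$ contribute at most $\bar p$ to $q_A(z)$. Any other $\hat u$ is a codeword in the bin of $u$ with probability $\epsilon/F$. Thus $\mathbb Eq_A(z)\le\bar p+\bar q$, where
$$\bar q:=\frac\epsilon F\,\frac{N_{U|BV}}{N_{V|UB}}\,P^{\otimes d}\big(\mathcal T_{A|U}(u)\times\mathcal T_{B|V}(v)\big).$$

The same bound holds for $q_B$. Indeed, both union bounds are constant on $\mathcal T_{UV}$ by symmetry. The sum of either one over $\mathcal T_{UV}$ equals the sum of $\epsilon P^{\otimes d}(a,b)/(FN_{V|UB})$ over all $(a,b,u,\hat u,v)$ for which $(a,u)$, $(u,v)$ and $(b,\hat u,v)$ have the prescribed types.

On the rectangle appearing in $\bar q$, we have
$$\prod_i\frac{Q_{A|U}(a_i|u_i)}{P_A(a_i)}\,\frac{Q_{B|V}(b_i|v_i)}{P_B(b_i)}\doteq e^{d[I(U;A)+I(V;B)]}.$$
The expectation of this product under $P^{\otimes d}$ is $\prod_iJ(u_i,v_i)\doteq e^{-d\beta}$. Also, $\epsilon/F\le1/N_{U|B}$ and $N_{U|B}N_{V|UB}=N_{V|B}N_{U|BV}$. Markov's inequality therefore gives
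$$\bar q\le N_{V|B}^{-1}\,e^{-d[I(U;A)+I(V;B)+\beta]+o(d)}=e^{-d(h+\beta)+o(d)}.$$

*Expurgation.* Call $z$ good if $q_A(z)+q_B(z)\le8(\bar p+\bar q)$. It is bad with probability at most $1/4$, so $\mathbb E[p(z)\mathbf 1_{\{z\text{ good}\}}]\ge\bar p/4$. Removing the conditioning and summing over $z$, we find a codebook with
$$\sum_{z\text{ good}}p(z)\ge\epsilon N_{UV}\bar p/4=\epsilon N_U\omega/4 .$$
Fix this codebook, and let each party replace a bad key by $\bot$.

Write $\omega=e^{-d[I(U;A)+\delta_d]}$. The rectangle defining $\omega$ contains $\mathcal T_{AB|U}(u)$, so $\delta_d\le\delta+o(1)$. The probability of agreement on a good key is at least $e^{-d\delta_d-o(d)}$, and $\bar p\doteq e^{-d(h+\delta_d-\tau)}$. Pad the provisional keys by $d[\delta-\delta_d]_+$ nats, rounded to whole bits, and apply Lemma V.1. ∎

### B. Examples

**Example V.3 (The one-way rate).** Let $(A,B)$ be one sample, with $M=1$. Let $U$ be a uniform sign and $V$ a constant. For $r\in[\rho,1]$ and small $\epsilon>0$, set
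$$Q(a,b|u)=\tfrac14(1+\rho ab+\epsilon ua+\epsilon rub).$$
Then $h=\phi(\epsilon)$, $\ell=\phi(r\epsilon)$, $J=1$, and
$$D(Q_{AB|U}\|P|Q_U)\sim\frac{\epsilon^2}2\cdot\frac{1+r^2-2\rho r}{1-\rho^2}.$$
Divide by $\epsilon^2/2$ and let $\epsilon\to0$. The cone contains
$$\Big(1,\ r^2,\ \frac{(r-\rho)^2}{1-\rho^2},\ 0,\ 0\Big).\tag{9}$$
This recovers the bound $C\le C_{\rm HC}$ of [5].

**Example V.4 (Reporting disagreements).** Again use one sample. Take $Q_{AB}=P$, $U=A$ and $V=(A-B)/2$. On the support of $Q$, we have $J=1-\rho$ when $V\ne0$, and $J=1$ otherwise. The profile is
$$h=\tfrac{5-\rho}2\ln2-\phi(\rho),\quad \ell=\phi(\rho),\quad\delta=0,\quad\tau=\tfrac{1-\rho}2\ln2,\quad\beta=-\tfrac{1-\rho}2\ln(1-\rho).$$

**Example V.5 (Cancelling the correlation).** Take $M$ groups of $N$ samples, with $N$ odd. Let $\Sigma_1,\dots,\Sigma_M$ be the sums of Alice's bits in these groups. She chooses the group $T$ that maximizes $|\Sigma_T|$, breaking ties uniformly, and sets $A=\operatorname{sign}\Sigma_T$. Let $B$ be the sum of Bob's bits in that group.

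By exchangeability, $T$ is uniform and independent of $(A,B)$. Since $A$ is uniform and $\mathbb E[AB]>0$, we can write
$$P(a,b)=\tfrac12P_B(b)\big(1+\kappa a\eta(b)\big),\qquad \kappa>0,\quad\mathbb E\eta(B)=0,\quad\mathbb E\eta(B)^2=1 .$$
For $\rho\le1/2$, we have $P_B\ge4^{-N}$, and hence $|\eta|\le2^N$. For fixed $M$ and $N$, $\kappa\to0$ as $\rho\to0$.

For small $t\ge\kappa$ and $w\in[0,t]$, let $U=A$ and
$$Q_{B|A}(b|a)=P_B(b)\big(1+ta\eta(b)\big),\qquad Q_{V|A}(v|a)=P_B(v)\big(1-wa\eta(v)\big).$$
Couple $B$ and $V$ maximally given $A$. Then $h=\ln(2M)+H(B)\le\ln\big(2M(N+1)\big)$.

We claim that for every $\varepsilon\in(0,1)$ there are $M$ and $N$ such that, for all small $\rho$,
$$\kappa^2\ge2(1-\varepsilon)h\rho^2.\tag{10}$$
By Cauchy–Schwarz,
$$\kappa^2\ge\frac{(\mathbb E[AB])^2}{\mathbb EB^2}\ge\frac{\rho^2(\mathbb E|\Sigma_T|)^2}{N+\rho^2N^2}.$$
Choose an odd integer $s\sim N^{3/4}$, and let $M=\lceil N(N+1)e^{N\phi(s/N)}\rceil$. Since $\Pr[\Sigma_1=s]\ge e^{-N\phi(s/N)}/(N+1)$, we have $\mathbb E|\Sigma_T|\ge s(1-e^{-N})$. Moreover, $\ln(2M(N+1))\sim s^2/(2N)$ as $N\to\infty$. This proves (10).

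Now fix $M$ and $N$, and let $\rho,t\to0$. We have $\ell=\mathbb E\phi(t\eta(B))$ and $\tau=\mathbb E\phi(w\eta(B))$. The series for $\phi$ and the quadratic expansion of $\delta=D(Q_{AB}\|P)$ give
$$\ell-\tau\ge\tfrac12(t^2-w^2),\qquad \delta=\tfrac12(1+o(1))(t-\kappa)^2.\tag{11}$$
Further, $J(u,v)=1+\kappa u\bar\eta(v)$, where $\bar\eta(v)=\mathbb E_Q[\eta(B)\mid V=v]$. Since $Q(V\ne B)\to0$, we have $\bar\eta-\eta\to0$ uniformly. Expanding the logarithms,
$$\begin{aligned}
\ell-\delta&=\mathbb E_Q\ln\big(1+\kappa A\eta(B)\big)=\kappa t-\tfrac12\kappa^2+O(\kappa^3),\\
\beta&=-\mathbb E_Q\ln\big(1+\kappa A\bar\eta(V)\big)=(1+o(1))\big(\kappa w+\tfrac12\kappa^2\big).
\end{aligned}\tag{12}$$

### C. The value of interaction

A design with $\delta=0$ can be mixed with the one-way design to verify its output.

**Lemma V.6.** *Let $(h,\ell,0,\tau,\beta)$ be a profile with $\beta>0$. Put*
$$\lambda=\frac\gamma{\tau+\beta},\qquad\theta=1-\lambda(h+\beta),\qquad r=\rho+\sqrt{(1-\rho^2)\gamma/\theta}.$$
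*If $\theta>0$ and $r\le1$, then*
$$C_{\rm HC}-C\ge\gamma\,\frac{\ell+\beta-r^2(h+\beta)}{\tau+\beta}.$$

*Proof.* Add $\lambda$ times this profile to $\theta$ times (9). The third entry of the sum is $\gamma$, and both terms in the minimum of Theorem V.2 equal $\lambda\beta$. Hence $(1,R,\gamma)$ is attainable with
$$R=\theta(1-r^2)+\lambda(h-\ell)=1-r^2-\lambda\big[\ell+\beta-r^2(h+\beta)\big].$$
Finally, $1-r^2\le C_{\rm HC}$ because $\theta\le1$. ∎

**Theorem V.7.** *For every $\rho\in(0,1/3]$ there is $c_\rho>0$ such that, for all sufficiently small $\gamma>0$,*
$$c_\rho\gamma\le C_{\rm HC}(\rho,\gamma)-C(\rho,\gamma)\le(1-\rho^2)\gamma .$$

*Proof.* The upper bound follows from Theorem IV.1. For the lower bound, apply Lemma V.6 to Example V.4. As $\gamma\to0$, we have $\theta\to1$ and $r\to\rho$. It remains to check that $\ell+\beta>\rho^2(h+\beta)$.

The quantity $\ell+\beta=\frac{1+\rho}2\ln(1+\rho)$ lies between $\frac\rho2+\frac{\rho^2}4-\frac{\rho^3}{12}$ and $\frac\rho2+\frac{\rho^2}4$. Also, $h+\beta=\frac{5-\rho}2\ln2-2\ell+(\ell+\beta)$ and $2\ell\ge\rho^2$. Therefore
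$$\frac{\ell+\beta}{\rho^2}-(h+\beta)\ge\frac1{2\rho}+\frac14-\frac{7\rho}{12}+\frac{3\rho^2}4-\frac{5-\rho}2\ln2 .$$
The right side decreases on $(0,1/3]$. At $\rho=1/3$ it equals $\frac{59}{36}-\frac73\ln2>0.02$. ∎

**Theorem V.8.** *As $(\rho,\gamma)\to(0,0)$ in any manner,*
$$C_{\rm HC}(\rho,\gamma)-C(\rho,\gamma)=(1+o(1))\,\Delta(\rho,\gamma).$$
*This saving is attained by three-message protocols whose last message is a single bit.*

*Proof.* Theorem IV.1 gives the upper bound. For the lower bound, we may pass to a subsequence along which $\gamma/\rho^2$ either tends to zero or is bounded away from zero. Fix $\varepsilon\in(0,1)$, and choose $M$ and $N$ in Example V.5 so that (10) holds.

*Case 1: $\gamma/\rho^2\to0$.* Here $\Delta=\gamma$. Take $t=\kappa$ and $w=0$. Then $\delta=\tau=0$, and (12) gives $\ell\sim\beta\sim\kappa^2/2$. By (10), the parameters of Lemma V.6 satisfy $\theta\to1$ and $r/\rho\to1$. That lemma yields
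$$\frac{C_{\rm HC}-C}{\gamma}\ge2-\frac1{1-\varepsilon}-o(1).$$
Let $\varepsilon\to0$.

*Case 2: $\gamma/\rho^2$ is bounded away from zero.* Put
$$y=\sqrt{2(1-\varepsilon)h\gamma},\qquad t=\kappa+y,\qquad w=[y-\kappa]_+ .$$
Let $(K,R,\delta)$ be the triple given by Theorem V.2. Then $K=h+o(1)$, and (11) shows that $\delta\le\gamma K$ eventually. By (12), $\ell-\delta+\beta=(1+o(1))\kappa(t+w)$. Since $t-w\le2\kappa$, this and (11) give
$$K-R-\delta=\min\{\ell-\tau,\ \ell-\delta+\beta\}\ge\tfrac12(1-o(1))(t^2-w^2).$$

Define $\Psi(x,y):=(x+y)^2-[y-x]_+^2$. This function is increasing in $x$ and homogeneous of degree two, and $t^2-w^2=\Psi(\kappa,y)$. Thus (10) implies
$$K-R-\delta\ge(1-\varepsilon-o(1))\,h\,\Psi(\rho,\sqrt\gamma).$$
Pad the triple by $(\gamma K-\delta)/(1-\gamma)=o(1)$. This makes $\delta/K=\gamma$ and leaves $K-R-\delta$ unchanged. We conclude that
$$1-\gamma-C\ge(1-\varepsilon-o(1))\,\Psi(\rho,\sqrt\gamma).$$

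On the other hand,
$$1-\gamma-C_{\rm HC}\le\rho^2+2\rho\sqrt\gamma=\Psi(\rho,\sqrt\gamma)-\Delta .$$
Subtracting gives $C_{\rm HC}-C\ge\Delta-(\varepsilon+o(1))\Psi(\rho,\sqrt\gamma)$. Along the subsequence, $\Psi(\rho,\sqrt\gamma)=O(\Delta)$ with a constant independent of $\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

## AI Statement

This paper was written by an AI system. Its proofs have not been machine-checked.
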